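# Monotonicity at the Knots: A Parity Law and a Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

He and Shi fit monotone quadratic splines by a linear program that requires a nonnegative derivative at each knot. The same program can be run in any degree, although its solution need not then be monotone. We ask what the constraints still enforce. Consider a continuous regression curve, iid errors with a continuous and strictly increasing distribution function, and a random design with a smooth positive density. Place $k$ knots at equally spaced percentiles, with $k\to\infty$ and $k=o(n/\log n)$. In even degree, the fit converges in $L_1$ to the best monotone approximation of the curve. In odd degree $p\ge3$, the same holds if $k/\sqrt n\to0$. If instead $k/\sqrt n\to\infty$, the odd-degree fit converges to the curve itself, even when the curve is strictly decreasing. At the threshold, with $k$ dividing $n$, we identify a limit driven by Brownian motion. For cubic splines on arbitrary knots, an exact criterion tells when the constraints permit a descent from one constant level to another.

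KEY WORDS: B-spline; Brownian motion; Euler spline; Linear programming; Percentile knots; Quantiles; Shape constraints.

## 1. INTRODUCTION

A quadratic spline is nondecreasing exactly when its derivative is nonnegative at the knots. He and Shi (1998) used this fact to reduce monotone median smoothing to a linear program. They placed the knots at percentiles of the design and then deleted some of them. They also noted that the characterization fails in higher degrees.

In this article we keep their constraints and raise the degree. One might expect only small dips between the knots, disappearing as the mesh is refined. But every new knot adds a parameter as well as a constraint, and small dips can accumulate. This matters whenever the constraints have work to do. For instance, He and Shi suggested checking monotonicity by comparing a constrained fit with an unconstrained one, which presumes that the constrained fit cannot follow a decreasing trend.

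Earlier work on higher degrees has mostly changed the constraints. Ramsay (1988) and Wood (1994) used sufficient linear conditions. Meyer (2008) gave an algorithm for monotone cubic regression splines, Papp and Alizadeh (2014) used exact conic descriptions, and Turlach (2005) added constraints where violations occur. Wang, Fan, Li, and Liu (2023) compared necessary conditions and sufficient conditions for monotone cubic splines. Like He and Shi, they obtained large-sample results for a strictly increasing curve by showing that the constraints are eventually inactive. We know of no earlier description of what the knot constraints enforce in the limit when they remain active.

The answer depends on the parity of the degree. On the asymptotically regular meshes defined in Section 3, even degrees always enforce monotonicity in the limit. Odd degrees do so on equally spaced knots, but arbitrarily small relative changes in the spacings can remove the restriction entirely. The sampling fluctuations of percentile knots become large enough to do this when $k$ passes $\sqrt n$.

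Our tools include the eigensplines of Schoenberg (1973), the Euler–Maclaurin formula, Lagrange's identity, and $\Gamma$-convergence (Dal Maso 1993). The threshold arises from a fixed cost competing with a random-walk gain, a mechanism familiar from Imry and Ma (1975).

Section 2 defines the estimate and treats cubic splines on arbitrary knots. Section 3 states the limit theorems, and Section 4 works out three examples. Proofs are in the Appendix.

## 2. KNOT CONSTRAINTS AND CUBIC SPLINES

We observe
$$y_i=g(x_i)+u_i,\qquad i=1,\dots,n,$$
with $x_i\in[0,1]$. The function $g$ is **not** assumed to be monotone. Let $0=t_0<\dots<t_k=1$, $I_j=[t_j,t_{j+1})$, and $h_j=t_{j+1}-t_j$. Fix $p\ge2$. A spline is a $C^{p-1}$ function on $[0,1]$ that is a polynomial of degree at most $p$ on each $I_j$. Define
$$K_n=\{\text{splines } s:\ s'(t_j)\ge0,\ j=0,\dots,k\}.\tag{1}$$
For $0<\tau<1$, let $\rho_\tau(u)=u\{\tau-1(u<0)\}$, and let $\hat g_n$ be any solution of
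$$\sum_{i=1}^n\rho_\tau\{y_i-s(x_i)\}=\text{minimum},\qquad s\in K_n.\tag{2}$$
This is a linear program. For $p=2$ it is the program of He and Shi.

Call $s\in K_n$ a *descent* if it is constant on $I_0$ and on $I_{k-1}$, and $s(1)<s(0)$.

**Theorem 1.** Let $p=3$. A descent exists if and only if
$$h_{i-1}h_i+(h_i^2-h_{i+1}^2+\dots+h_j^2)+h_jh_{j+1}<0\tag{3}$$
for some $2\le i\le j\le k-3$ with $j-i$ even. In that case there is a descent whose derivative vanishes outside $[t_{i-1},t_{j+2}]$.

For equal spacings $h$, the left side of (3) is $3h^2$, however long the block. This margin does not grow with the block, whereas irregularities in the alternating sum can.

## 3. LARGE-SAMPLE RESULTS

We make the following assumptions.

C1. The $x_i$ are iid with a positive, continuously differentiable density $w$ on $[0,1]$.

C2. The $u_i$ are iid and independent of the design. Their distribution function $F$ is continuous and strictly increasing on the real line, and $F(0)=\tau$.

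C3. The function $g$ is continuous, and the nonrandom sequence $k=k_n$ satisfies $k\to\infty$ and $k\log n/n\to0$.

Write $\|\cdot\|$ for the $L_1[0,1]$ norm. The population criterion is
$$L(s)=\int_0^1\Lambda(s-g)\,w\,dx,\qquad \Lambda(v)=\int_0^v\{F(t)-\tau\}\,dt.$$
Let $\bar g$ be its minimizer over nondecreasing functions, which is unique almost everywhere.

A sequence of meshes is *regular* if $\max_j|kh_jw_0(t_j)-1|\to0$ for some continuous positive function $w_0$ on $[0,1]$. Put
$$\zeta_j=\log(h_j/h_{j-1}),\qquad q_j=(kh_j)^{(p+1)/2},\qquad U_j=\sum_{i=1}^j(-1)^iq_i\zeta_i,$$
and let $q=w_0^{-(p+1)/2}$.

**Theorem 2.** Assume C1–C3, and let the meshes be nonrandom and regular.

(a) If $p$ is even, or if $p$ is odd and $\max_j|U_j|+\sum_j\zeta_j^2\to0$, then $\|\hat g_n-\bar g\|\to0$ in probability.

(b) Let $p$ be odd. Suppose that every open subinterval of $[0,1]$ contains knots $t_a<t_b$, depending on $n$, such that
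$$|U_b-U_a|\Big/\Big(1+\sum_{a<j\le b}\zeta_j^2\Big)\to\infty .$$
Then $\|\hat g_n-g\|\to0$ in probability.

The source of the parity law is the following. For odd $p$, let $\mathcal E=E_p/E_p(0)$, where $E_p$ is the Euler polynomial. For example, $\mathcal E(u)=1-6u^2+4u^3$ when $p=3$. The ripple
$$\mathcal E_n(t_j+h_ju)=(-1)^j\mathcal E(u),\qquad 0\le u<1,$$
has zero derivative at every knot. We show that a bounded member of $K_n$ is close to a trend plus a modulated ripple, $m+qA\mathcal E_n$, on stretches where the mesh irregularities have not accumulated too far. Changing the amplitude $A$ forces the trend to rise. On unequal knots, however, the ripple drags the trend along a path $W$ determined by the mesh.

To state this precisely, let $W$ be continuous on $[0,1]$. Let $K(W)$ be the convex cone of pairs $(m,A)$ of integrable right-continuous functions on $(0,1)$, with $A$ locally of bounded variation, such that
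$$m(y)-m(x)\ \ge\ \int_x^yA\,dW+p\int_{(x,y]}q\,|dA|,\qquad 0<x<y<1.\tag{4}$$
The first integral is defined by integration by parts. Set
$$J(m,A)=\int_0^1\!\!\int_0^1\Lambda\{m(x)+q(x)A(x)\mathcal E(u)-g(x)\}\,w(x)\,du\,dx .$$
With $\beta_l$ denoting the Bernoulli numbers, define the nonzero constant
$$\gamma_p=\frac{p(p+1)(2^{p-1}-2)\,\beta_{p-1}}{4(2^{p+1}-1)\,\beta_{p+1}}.\tag{5}$$
Thus $\gamma_3=-2$ and $\gamma_5=-7/3$.

We now take *percentile knots*, the order statistics $t_j=x_{(\lfloor jn/k\rfloor)}$ for $0<j<k$. For these, $w_0=w$.

**Theorem 3.** Assume C1–C3, and use percentile knots.

(a) If $p$ is even, or if $p$ is odd and $k/\sqrt n\to0$, then $\|\hat g_n-\bar g\|\to0$ in probability.

(b) If $p$ is odd and $k/\sqrt n\to\infty$, then $\|\hat g_n-g\|\to0$ in probability.

(c) Let $p$ be odd. Suppose that, along a sequence of sample sizes, $k$ divides $n$ and $k/\sqrt n\to\lambda\in(0,\infty)$. For a standard Brownian motion $B$, put
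$$W(x)=2\gamma_p\lambda\int_0^xw^{-p/2}\,dB .$$
Then $J$ has a unique minimizer $(m^*,A^*)$ over $K(W)$. The samples and $B$ can be placed on one probability space so that
$$\|\hat g_n-m^*-qA^*\mathcal E_n\|\to0\quad\text{almost surely}.$$
If $g$ is not nondecreasing, then with probability one $m^*$ is not nondecreasing, $A^*\ne0$, and $0<J(m^*,A^*)<L(\bar g)$.

The last result measures how quickly the restriction disappears above the threshold. Let $d_n(f)=\inf_{s\in K_n}\|s-f\|$.

**Theorem 4.** Assume C1 and C3, and use percentile knots with $p$ odd and $k/\sqrt n\to\infty$. If $g$ is continuously differentiable, then $d_n(g)=O_p(n/k^2)$. If also $g'<0$ somewhere, then there is a $c>0$ such that $d_n(g)\ge cn/k^2$ with probability tending to one.

**Remark 1.** With about $n^{1/5}$ percentile knots, the order recommended by He and Shi, Theorem 3(a) shows that their constraints enforce monotonicity in the limit in every degree. Example 1 shows that deleting knots can destroy this property. We do not analyze which knots a data-driven deletion rule would select.

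## 4. THREE EXAMPLES

**Example 1 (Deleted knots).** Let $p=3$. Deleting two adjacent knots from the interior of an equally spaced mesh leaves consecutive spacings proportional to $1,1,3,1,1$. The left side of (3) is then proportional to $1+(1-9+1)+1=-5$, so a descent exists.

Now delete every third knot instead. The pattern $2,1,2,1,2,1,2$ gives $2+(1-4+1-4+1)+2=-1$, and it recurs throughout $[0,1]$. Every downward step is therefore within $O(1/k)$ of $K_n$, as is every upward step. By Lemma A.1 below, $\|\hat g_n-g\|\to0$ in probability under C1–C3, however slowly $k$ grows.

**Example 2 (Displaced knots).** Let $p$ be odd and $k$ even, and take $h_j=\{1+(-1)^j\delta_n\}/k$ with $0<\delta_n\to0$. Then
$$U_b-U_a=\{2+o(1)\}\delta_n(b-a),\qquad \zeta_j^2=\{4+o(1)\}\delta_n^2 .$$
By Theorem 2, the limit of the fit is $\bar g$ if $k\delta_n\to0$ and is $g$ if $k\delta_n\to\infty$. Moving alternate knots by any amount of order strictly between $k^{-2}$ and $k^{-1}$ thus removes the restriction.

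**Example 3 (The chance of a descent).** Let $p=3$ and $w=1$ in the setting of Theorem 3(c). The $kh_l$ can be represented as independent variables times a common factor tending to one; see Lemma A.6. Apart from the last, these variables are identically distributed, and their squares have variance $\{4+o(1)\}k/n$.

By Donsker's theorem, $k^2$ times the minimum of the left side of (3) converges in law to $3-2\lambda R$, where $R$ is the range of Brownian motion on $[0,1]$. The probability that a descent exists therefore tends to $P\{R>3/(2\lambda)\}$. Since $ER=(8/\pi)^{1/2}\approx1.6$ (Feller 1951), the transition occurs near $k=\sqrt n$, with no large hidden constant.

## APPENDIX: PROOFS

The letters $c$ and $C$ denote positive constants independent of $n$. We repeatedly use the equivalence of norms on polynomials of degree at most $p$.

### Proof of Theorem 1

Let $N_l$ be the normalized quadratic B-spline supported on $[t_{l-1},t_{l+2}]$. A cubic spline is constant on both end intervals exactly when $s'=\sum_{l=2}^{k-3}z_lh_lN_l$. With all other $z_l$ set to zero,
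$$s'(t_l)=\frac{h_{l-1}h_l(z_{l-1}+z_l)}{h_{l-1}+h_l},\qquad s(1)-s(0)=\frac13\sum_lz_lh_l(h_{l-1}+h_l+h_{l+1}).$$
The numbers $z_{l-1}+z_l$ determine $z$ and have alternating sum zero. If they are nonnegative, they form a nonnegative combination of pairs of unit masses at indices $i<j+1$ of opposite parity.

Such a pair corresponds to $(z_i,\dots,z_j)=(1,-1,\dots,1)$, with zeros elsewhere. This spline belongs to $K_n$. The cross terms in its total rise telescope, leaving one third of the left side of (3). Both implications follow. ∎

### Reduction to the population criterion

**Lemma A.1.** Assume C1–C3, and suppose that $c\le kh_j\le C$ for all $j$ with probability tending to one. Then $L(\hat g_n)-\inf_{K_n}L\to0$ in probability. If moreover $d_n(g)\to0$ in probability, then $\|\hat g_n-g\|\to0$ in probability.

*Proof.* For intervals $I$ of length at most $C/k$ and polynomials $P$ of degree at most $p$, consider
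$$1_I(x)\,\frac{\rho_\tau\{u+g(x)-P(x)\}-\rho_\tau(u)}{1+\sup_I|P|}.$$
These functions are uniformly bounded and have second moments $O(1/k)$. Their subgraphs are described by a bounded number of polynomial inequalities of bounded degree, with $g(x)$ treated as a coordinate. They therefore have polynomial uniform covering numbers.

For such a class, with second moments at most $\delta_n^2$ and $n\delta_n^2/\log n\to\infty$, empirical means differ uniformly from expectations by $o_p(\delta_n^2)$ (Pollard 1984, thm. II.37). Summing over the knot intervals gives
$$\Big|\frac1n\sum_i[\rho_\tau\{y_i-s(x_i)\}-\rho_\tau(u_i)]-L(s)\Big|\le o_p(1)(1+\|s\|)$$
uniformly over splines.

Since $\Lambda(v)\ge c|v|-C$, comparison with $s=0$ bounds the norms of both the empirical and the population minimizers. This proves the first claim. The second follows because $\Lambda(v)\le|v|\le\delta+C_\delta\Lambda(v)$ for every $\delta>0$. ∎

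### Trend and amplitude

In Lemmas A.2–A.5 the meshes are regular and $n$ is large. Thus $\varepsilon=\max_j|\zeta_j|\to0$. Set $\zeta_j=0$ outside $1\le j\le k-1$, and $h_k=h_{k-1}$. For a spline $s$, define
$$P_j(u)=s(t_j+h_ju),\qquad v_j=h_js'(t_j),\qquad Y_j=\big(P_j^{(i)}(0)\big)_{i=2}^{p-1}.$$
The polynomial $P_j$ is determined by $s(t_j)$, $Y_j$, $v_j$, and $v_{j+1}$. Hence $s(0),Y_0,v_0,\dots,v_k$ are free coordinates for $s$, and
$$Y_j=D(\zeta_j)TY_{j-1}+O(|v_{j-1}|+|v_j|),\qquad D(\zeta)=\operatorname{diag}(e^{2\zeta},\dots,e^{(p-1)\zeta}).\tag{A.1}$$
Here $T$ maps the derivatives of orders $2,\dots,p-1$ at $0$ to those at $1$, for polynomials with $P'(0)=P'(1)=0$.

The eigenvalues of $T$ are the multipliers of the cardinal eigensplines of degree $p-1$ that vanish at their knots. These are the $p-2$ zeros of an Euler–Frobenius polynomial, which are simple, negative, and closed under taking reciprocals (Schoenberg 1973). So $T$ has no eigenvalue of modulus one when $p$ is even, and only $-1$ when $p$ is odd. Let $H$ be the sum of the eigenspaces with modulus different from one. Superscripts $s$ and $u$ denote the components with modulus below and above one.

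Put
$$\mu(Y_j)=\sum_{2\le2l\le p-1}\frac{\beta_{2l}}{(2l)!}P_j^{(2l)}(0),\qquad m_j=s(t_j)+\mu(Y_j)+\tfrac12v_j .$$
The Euler–Maclaurin formula for $P_{j-1}'$ gives the exact identity
$$m_j-m_{j-1}=\tfrac12(1+e^{-\zeta_j})v_j+\mu\{Y_j-D(-\zeta_j)Y_j\}.\tag{A.2}$$

For odd $p$, we have $\mathcal E(1-u)=-\mathcal E(u)$, $\mathcal E'(0)=0$, and $\mathcal E^{(i)}(1)=-\mathcal E^{(i)}(0)$ for $i<p$. The vector $y_*=(\mathcal E^{(i)}(0))_{i=2}^{p-1}$ therefore satisfies $Ty_*=-y_*$. The Euler–Maclaurin formula also gives $1+\mu(y_*)=0$.

Still for odd $p$, define for polynomials of degree at most $p$
$$\Omega(P,Q)=\sum_{i=1}^p(-1)^{i-1}P^{(i)}Q^{(p+1-i)} .$$
Its derivative telescopes to zero, so it is a constant. Integrating each term over $[0,1]$ by parts shows that
$$\omega:=\Omega(\mathcal E,\mathcal E)=p\int_0^1\mathcal E'\mathcal E^{(p)}=-2p\,\mathcal E^{(p)}\ne0.$$
For two splines, let $\Omega_j$ be this constant on $I_j$, computed in the variable $x$.

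**Lemma A.2.** Let $p$ be odd. There is a spline $s_*$ with $s_*'(t_j)=0$ for all $j$ such that
$$Y_j(s_*)=(-1)^jq_j\{y_*+O(\varepsilon)\},\qquad \Omega_j(s_*,s_*)=k^{p+1}\omega .$$
Its trend $W_j=m_j(s_*)$ satisfies $W_0=0$ and
$$W_j-W_{j-1}=(-1)^jq_j\zeta_j(\gamma_p+R_j).\tag{A.3}$$
For some $\theta<1$ and constants $c_i=O(\theta^{|i|})$, depending only on $p$,
$$|R_j|\le C\sum_i\theta^{|i|}|\zeta_{j+i}|,\qquad R_j=\sum_ic_i\zeta_{j+i}+O(\varepsilon^2).$$
In particular,
$$W_b-W_a=\gamma_p(U_b-U_a)+O\Big(\varepsilon^2+\sum_{a<j\le b}\zeta_j^2\Big).\tag{A.4}$$

*Proof.* Seek a solution of (A.1), with $v=0$, of the form $Y_j=(-1)^j\sigma_j(y_*+\eta_j)$ with $\eta_j\in H$. The equation becomes
$$\sigma_j(y_*+\eta_j)=\sigma_{j-1}D(\zeta_j)(y_*-T\eta_{j-1}).$$
Dividing by the coordinate along $y_*$ gives
$$\eta_j=-T\eta_{j-1}+\Phi(\zeta_j,\eta_{j-1}),$$
where $\Phi$ is smooth near the origin and $\Phi(0,\eta)=0$. Thus $\Phi$ and $\partial_\eta\Phi$ are $O(|\zeta|)$.

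On bounded two-sided sequences in $H$, the operator $\eta\mapsto(\eta_j+T\eta_{j-1})$ is inverted by convolution with a kernel of size $O(\theta^{|i|})$. The contraction principle gives a solution with $|\eta_j|\le C\sum_i\theta^{|i|}|\zeta_{j+i}|$. This solution equals a fixed convolution of $\zeta$ up to $O(\varepsilon^2)$, and $\sigma_j/\sigma_{j-1}>0$.

Only the terms of $\Omega$ that contain a $p$th derivative can jump at a knot, and in $\Omega_j(s_*,s_*)$ these are multiplied by $s_*'(t_j)=0$. Hence $\Omega_j(s_*,s_*)$ is independent of $j$. It equals $h_j^{-p-1}\sigma_j^2$ times a quadratic function of $\eta_j$ with value $\omega$ at zero. Scale $s_*$ so that the constant is $k^{p+1}\omega$ and $\sigma_j>0$, and add a constant so that $W_0=0$. Then $\sigma_j/q_j$ is a smooth function of $\eta_j$, equal to one at zero.

Now (A.2) gives (A.3), with $R_j$ a smooth function of $(\zeta_j,\eta_j)$ vanishing at the origin, and with leading coefficient $\mu\{D'(0)y_*\}$. This coefficient is $f(d/du)\mathcal E(0)$, where
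$$f(z)=z\frac{d}{dz}\Big(\frac z2\coth\frac z2\Big),\qquad f(z)\tanh\frac z2=\frac z2-\frac{z^2}{2\sinh z}.$$
The Euler polynomials have generating function $e^{zu}\{1-\tanh(z/2)\}$. Since $f$ is even and $p\ge3$ is odd, the coefficient is
$$-\frac{[z^p]\,(z^2/\sinh z)}{2\,[z^p]\tanh(z/2)},$$
where $[z^p]$ extracts a Taylor coefficient. The standard expansions give (5). Finally, (A.4) follows by summation and $2|\zeta_i\zeta_j|\le\zeta_i^2+\zeta_j^2$. ∎

For odd $p$, define the amplitude and the remainder of a spline $s$ by
$$A_j=\Omega_j(s,s_*)/\Omega_j(s_*,s_*),\qquad Z_j=Y_j-A_jY_j(s_*).$$
For even $p$, set $A_j=W_j=0$ and $Z_j=Y_j$, and omit every term containing $\mathcal E$.

**Lemma A.3.** For odd $p$,
$$A_j-A_{j-1}=(-1)^{j+1}\{1+O(\varepsilon)\}\,v_j/(pq_j),\tag{A.5}$$
where the factor multiplying $v_j$ does not depend on $s$. For every $p$,
$$m_j-m_{j-1}=v_j+A_j(W_j-W_{j-1})+O\{\varepsilon(|v_j|+|Z_j|)\},\tag{A.6}$$
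$$P_j=m_j+(-1)^jq_jA_j\mathcal E+O(|Z_j|+|v_j|+|v_{j+1}|+\varepsilon|A_j|),\tag{A.7}$$
$$\sum_{j=a}^b|Z_j|\le C\Big(|Z_a^s|+|Z_b^u|+\sum_{j=a}^{b+1}|v_j|\Big).\tag{A.8}$$
Any values of $v_0,\dots,v_k$, $m_0$, and (for odd $p$) $A_0$ are attained by exactly one spline with $Z_0^s=Z_{k-1}^u=0$.

*Proof.* The jump of $\Omega_j(s,s_*)$ at $t_j$ is $s'(t_j)$ times the jump of $s_*^{(p)}$. By Lemma A.2, the latter is $2(-1)^jq_jh_j^{-p}\mathcal E^{(p)}\{1+O(\varepsilon)\}$. Dividing by $k^{p+1}\omega$ gives (A.5).

Substituting $Y_j=A_jY_j(s_*)+Z_j$ in (A.2) gives (A.6). The polynomial $P_j-m_j$ is a fixed linear function of $(Y_j,P_j'(0),P_j'(1))$, whose value at $(y_*,0,0)$ is $\mathcal E$. This gives (A.7).

For odd $p$, write $Z_j=z_jy_*+Z_j^H$ with $Z_j^H\in H$. The identity $\Omega_j(s-A_js_*,s_*)=0$ reads
$$z_j\{\omega+O(\varepsilon)\}=O(|Z_j^H|+|v_j|+|v_{j+1}|).$$
So $|Z_j|\le C(|Z_j^H|+|v_j|+|v_{j+1}|)$, which is trivial for even $p$. By (A.1) and (A.5),
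$$Z_j^H=TZ_{j-1}^H+O(\varepsilon|Z_{j-1}|+|v_{j-1}|+|v_j|).$$
Iterate the stable components forward from $a$ and the unstable components backward from $b$. Summing the geometric series and absorbing the term $C\varepsilon\sum|Z_j|$ gives (A.8).

Given $v$, the last assertion imposes $p-1$ linear conditions on the $p-1$ coordinates $s(0),Y_0$. By (A.5) and (A.8), the homogeneous system has only the zero solution. ∎

Let $o_j$ be the oscillation of $s$ on $I_j$. Then
$$|A_j|+|Z_j|+|v_j|+|v_{j+1}|+|m_j-s(t_j)|\le Co_j .$$

**Lemma A.4.** There are positive constants $c_0$ and $C_0$ with the following properties, for $0\le a<b<k$.

(a) If $|W_j-W_a|\le c_0$ for $a\le j\le b$, then every $s\in K_n$ satisfies
$$m_b-m_a\ge\tfrac12\sum_{a<j\le b}v_j-C(o_a+o_b).$$

(b) If $|W_b-W_a|\ge C_0$, then $d_n(-1_{(t_a,1]})\le C(t_b-t_a)$.

*Proof.* (a) Let $V=\sum_{a<j\le b}v_j$. Summation by parts and (A.5) bound $|\sum_{a<j\le b}A_j(W_j-W_{j-1})|$ by $Cc_0(o_b+V)$. By (A.8), the remainders in (A.6) total at most $C\varepsilon(o_a+o_b+V)$. Take $c_0$ small.

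(b) Choose $C_0$ larger than $4p\max_jq_j+2$ for all large $n$. We may assume that $b$ is the first index after $a$ with the stated property. The increments of $W$ are $O(\varepsilon)$, so $W_j-W_a$ is bounded on the block and $b-a\ge4$.

Make exactly two of the $v_j$ positive and the rest zero. The first, at $a+1$ or $a+2$, moves $A$ from $0$ to $-\operatorname{sign}(W_b-W_a)$. The second, at $b-1$ or $b$, returns $A$ to $0$. By (A.5), suitable parities exist and both values are at most $2p\max_j q_j$. Take the spline $s\in K_n$ supplied by Lemma A.3 with $m_0=A_0=0$. By (A.6) and (A.8), the $m_j$ are bounded and $m_{k-1}\le-1$.

For $j>b$, (A.8) gives $\sum_{i\ge j}|Z_i|\le C|Z_j|$, so these tail sums decay geometrically. The same holds to the left of $a$. By (A.6) and (A.7), the function $s-m_{k-1}1_{(t_a,1]}$ is bounded on the block and decays geometrically outside it. Divide by $|m_{k-1}|$. ∎

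For even $p$, interpret $K(0)$ as the set of pairs $(m,0)$ with $m$ integrable and nondecreasing.

**Lemma A.5.** Suppose that $\max_j|W_j-W(t_j)|\to0$ for a continuous function $W$. Then $J$ has a unique minimizer $(m^*,A^*)$ over $K(W)$. If $s_n\in K_n$ and $L(s_n)-\inf_{K_n}L\to0$, then
$$\|s_n-m^*-qA^*\mathcal E_n\|\to0 .$$
If $W=0$, the minimizer is $(\bar g,0)$.

*Proof. Compactness.* Since $L(s_n)\le L(0)+o(1)$, the averages $k^{-1}\sum_j\sup_{I_j}|s_n|$ are bounded. Fix $x\in(0,1)$ and a neighborhood on which $W$ oscillates by less than $c_0/2$. In fixed subintervals of this neighborhood on either side of $x$, we can choose $I_a$ and $I_b$ on which $s_n$ is bounded. Lemma A.4(a) then bounds $\sum_{a<j\le b}v_j$, and Lemma A.3 bounds $A_j$, $m_j$, and $\sum|Z_j|$ between $a$ and $b$.

Along a subsequence, the measures with masses $v_j$ at the odd knots and at the even knots therefore converge vaguely on $(0,1)$, say to $\nu_+$ and $\nu_-$. Use (A.5), (A.6), and summation by parts. Along a further subsequence, the step functions with values $m_j$ and $A_j$ on $I_j$ converge almost everywhere, and boundedly on compact subsets, to functions satisfying
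$$dm=A\,dW+d\nu_++d\nu_-,\qquad pq\,dA=d\nu_+-d\nu_- .\tag{A.9}$$
For even $p$, the second equation is replaced by $A=0$. These equations imply (4).

By (A.7), $s_n-m-qA\mathcal E_n\to0$ in $L_1$ on each compact subinterval. Since $\Lambda$ is Lipschitz and $\mathcal E(1-u)=-\mathcal E(u)$, Riemann sums show that the contribution of this subinterval to $L(s_n)$ converges to its contribution to $J(m,A)$. As $\Lambda\ge0$, we obtain $\liminf L(s_n)\ge J(m,A)$. Finiteness of $J$ makes $m$ and $A$ integrable, so $(m,A)\in K(W)$.

*Approximation.* Conversely, any $(m,A)\in K(W)$ satisfies (A.9) with the nonnegative measures $d\nu_\pm=(dm-A\,dW\pm pq\,dA)/2$. Keep the pair on $[x,y]\subset(0,1)$, and continue it outside with $\nu_\pm=0$. By integrability, we can let $x\to0$ so that $x\{|m(x)|+|A(x)|\}\to0$, and treat $y\to1$ similarly. The modified pairs then converge in $L_1$. It thus suffices to approximate pairs whose measures have compact support.

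For such a pair, set $v_0=v_k=0$. Let $v_j=\nu_+((t_{j-1},t_{j+1}])$ for the other odd $j$, and use $\nu_-$ for even $j$. Lemma A.3 supplies a spline in $K_n$ with $m_0=m(0+)$, $A_0=A(0+)$, and $\sum_j|Z_j|$ bounded. By the preceding calculation, its loss converges to $J(m,A)$. Hence $\limsup_n\inf_{K_n}L\le\inf_{K(W)}J$.

*Conclusion.* Every subsequential limit of near minimizers therefore minimizes $J$, and $L(s_n)\to\min J$. Strict convexity of $\Lambda$ gives uniqueness. The loss converges both in total and on compact subintervals, so its contribution near the endpoints is small. The bound $|v|\le C\{1+\Lambda(v)\}$ then extends the $L_1$ convergence to $[0,1]$.

If $W=0$, then (4) makes $m$ nondecreasing. Since $\int_0^1\mathcal E=0$, Jensen's inequality gives $J(m,A)\ge L(m)\ge L(\bar g)$. ∎

### Proof of Theorem 2

Part (a) follows from (A.4) and Lemmas A.1 and A.5.

For (b), (A.4) and Lemma A.4(b), applied in arbitrarily short intervals around $x$, show that $d_n(-1_{(x,1]})\to0$. A spline with B-spline coefficients $0,\dots,0,1,\dots,1$ is nondecreasing, so
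$$d_n(1_{(x,1]})\le C/k .\tag{A.10}$$
The functional $d_n$ is sublinear, is 1-Lipschitz, and vanishes on constants. Step functions are dense in $L_1$, so $d_n(g)\to0$. Apply Lemma A.1. ∎

### Percentile knots

Let $r=n/k$. By the usual representation of uniform spacings,
$$\int_{I_j}w=G_j\Big/\sum_iG_i,$$
where the $G_j$ are independent gamma variables with shape parameters within $2$ of $r$. The variables $\xi_j=\log(G_j/r)$ satisfy
$$E\xi_j=O(1/r),\qquad \operatorname{var}\xi_j=\{1+o(1)\}/r,\qquad E\xi_j^4=O(r^{-2}).$$
Chernoff's bound gives $\xi_*:=\max_j|\xi_j|=O_p\{(\log n/r)^{1/2}\}=o_p(1)$. Put $S_j=\sum_{i=1}^j(-1)^i\xi_i$.

**Lemma A.6.** Percentile meshes are regular in probability, with $w_0=w$. Let $p$ be odd. With probability tending to one, there are numbers $\tilde q_j=q(t_j)+o_p(1)$ with $|\tilde q_j-\tilde q_{j-1}|\le C/k$ such that, uniformly in $a<b$,
$$W_b-W_a=2\gamma_p\sum_{a<j\le b}\tilde q_j(S_j-S_{j-1})+O\Big(\sum_{a<j\le b}\xi_j^2\Big)+o_p(1).\tag{A.11}$$
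Under the conditions of Theorem 3(c), the middle term can be omitted.

*Proof.* Let $\bar w_j$ be the average of $w$ on $I_j$, and let $b_n=n/\sum_iG_i=1+o_p(1)$. Then $kh_j=b_ne^{\xi_j}/\bar w_j$, which proves regularity. With $\tilde q_j=(b_n/\bar w_j)^{(p+1)/2}$, we have uniformly in $j$
$$q_j=\tilde q_je^{(p+1)\xi_j/2},\qquad \zeta_j=\xi_j-\xi_{j-1}-\frac{w'(t_j)}{kw(t_j)^2}+o_p(1/k).$$

Insert these in (A.3). The term containing $w'$ contributes an alternating Riemann sum of a continuous function, which is $o_p(1)$. Shifting an index gives
$$\sum_{a<j\le b}(-1)^j\tilde q_j(\xi_j-\xi_{j-1})=2\sum_{a<j\le b}(-1)^j\tilde q_j\xi_j+O(\xi_*).$$
The other terms are bounded as in (A.4). This proves (A.11).

Under the conditions of Theorem 3(c), $r$ is of order $k$, and $\xi_0,\dots,\xi_{k-2}$ are iid. Extend these to a two-sided iid sequence. By the expansion of $R_j$, the remaining terms have the form
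$$(-1)^j\tilde q_j\sum_{i,l}c_{il}\,\xi_{j+i}\xi_{j+l},$$
with fixed, exponentially decaying coefficients. The errors in this representation, including end effects, total $O_p(k\xi_*^3+\xi_*+1/k)=o_p(1)$.

For fixed $i$ and $l$, the products have a common mean $O(1/r)$, which cancels by alternation. They split into two families of independent variables, each variable having variance $O(r^{-2})$. By Doob's inequality, the largest absolute alternating partial sum has expectation $O(\sqrt k/r)\to0$, uniformly in $i$ and $l$. Sum over $i$ and $l$, and insert the weights $\tilde q_j$ by summation by parts. ∎

### Proof of Theorem 4

Here $r/k\to0$. Divide the indices into consecutive blocks $(a,b]$ of length $\lfloor r\rfloor$. Call a block *rough* if
$$\max_{a<j\le b}|S_j-S_a|\ge M\qquad\text{and}\qquad\sum_{a<j\le b}\xi_j^2\le2 .$$
These events are independent. For each fixed $M$, the central limit theorem and the law of large numbers bound their probabilities away from zero.

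The variation of $\tilde q_j$ within a block is $O(r/k)$. For $M$ large, (A.11) therefore shows that, with probability tending to one, every rough block contains an index $j$ with $|W_j-W_a|\ge C_0$. The expected number of blocks from a given block to the nearest rough block is bounded; count all blocks if none is rough. Each block has width $O(r/k)$, so Lemma A.4(b) gives
$$\int_0^1d_n(-1_{(x,1]})\,dx=O_p(r/k).$$
Now use $g=g(0)+\int_0^1g'(x)1_{(x,1]}\,dx$, sublinearity, and (A.10). This yields $d_n(g)=O_p(r/k)=O_p(n/k^2)$.

For the lower bound, choose an interval on which $g'\le-c$. With probability tending to one, it contains the knots in a fixed range of at least $ck$ consecutive indices. Divide this range into blocks of length $2\ell$, where $\ell=\lfloor\delta r\rfloor$. Call a block *calm* if
$$\max_{a<j\le b}|S_j-S_a|\le\delta^{1/3}\qquad\text{and}\qquad\sum_{a<j\le b}\xi_j^2\le\delta^{1/2}.$$
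For small fixed $\delta$, the inequalities of Kolmogorov and Markov give each block probability at least $1/2$ of being calm. With probability tending to one, at least a third of the blocks are calm. By (A.11), $W$ oscillates by at most $c_0$ on each of them if $\delta$ is small enough.

Let $s\in K_n$ and $e_j=k\int_{I_j}|s-g|$. Then $o_j+|m_j-g(t_j)|\le C(e_j+1/k)$. For $j$ in the first half of a calm block, Lemma A.4(a) gives
$$c\ell/k\le g(t_j)-g(t_{j+\ell})\le C(e_j+e_{j+\ell}+1/k).$$
There are at least $ck$ such indices, and $\ell\to\infty$. Summation yields $\|s-g\|\ge cr/k$. ∎

### Proof of Theorem 3

(a) For odd $p$, we have $k/r\to0$. Hence $\sum_j\xi_j^2\to0$ and, by Kolmogorov's inequality, $\max_j|S_j|\to0$ in probability. By (A.11), $\max_j|W_j|\to0$ in probability. For even $p$, $W_j=0$ by definition. Apply Lemmas A.1 and A.5 along almost surely convergent subsequences.

(b) Theorem 4 and the density of smooth functions give $d_n(g)\to0$ in probability. Apply Lemma A.1.

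(c) By Donsker's theorem, the process $S_{\lfloor(k-1)t\rfloor}$ converges in law to $\lambda$ times a Brownian motion. Also, $j/k-\int_0^{t_j}w\to0$ uniformly in probability. Lemma A.6, summation by parts, and a change of time show that the path $(W_j)$ converges in law, uniformly, to
$$2\gamma_p\lambda\int_0^xq\,w^{1/2}\,dB=W(x).$$
By Skorokhod's representation, we may assume that this convergence, the regularity of the mesh, and the first conclusion of Lemma A.1 hold almost surely. Lemma A.5 then applies to each outcome.

Finally, suppose that $g$ is not nondecreasing. For every real $t$, the pair $(\bar g+tW,t)$ belongs to $K(W)$, and
$$\frac d{dt}J(\bar g+tW,t)\Big|_{t=0}=\int_0^1\phi W\,dx,\qquad \phi=\{F(\bar g-g)-\tau\}w .$$
The function $\phi$ is bounded and is not zero almost everywhere. The integral equals $\int_0^1(\int_x^1\phi)\,dW(x)$, so it is Gaussian with positive variance. Thus $J(m^*,A^*)<L(\bar g)$ almost surely.

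By Jensen's inequality, $m^*$ cannot be nondecreasing. By (4), it follows that $A^*\neq0$, and this in turn forces $J(m^*,A^*)>0$. ∎
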